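# Convex branch-and-bound needs exp(Θ(√n)) nodes for exact robust scheduling of uniform random jobs under uncorrelated ellipsoidal uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the min-max weighted sum of completion times of $n$ jobs on one machine. The processing times range over an uncorrelated ellipsoid of fixed radius $\Omega$, and the data are continuous and uniform on the intervals used in the experiments of Alès, Nguyen and Poss. With high probability, the relative root gap of the precedence formulation is $\Theta(\Omega^2/n^3)$. Closing even half of this gap requires $e^{c\Omega\sqrt n}$ scenario cuts, for an absolute constant $c>0$. It requires as many leaves in any branch-and-bound tree whose bounds come from minimizing the robust objective over convex sets that together contain all schedules. The exponent is tight up to a constant factor. In contrast, with high probability a dynamic program solves the same instances exactly in polynomially many arithmetic operations.

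*Keywords:* Robust optimization, scheduling, branch-and-bound, average-case lower bounds.

## 1 Introduction

Consider a single machine and a set $\mathcal J=\{1,\dots,n\}$ of jobs with weights $w_j>0$. A schedule is a permutation $\sigma$ that puts job $j$ in position $\sigma(j)$. For processing times $p$, job $j$ completes at time $C_j(\sigma,p)$. When $p$ is known, sorting by $p_j/w_j$ minimizes $\sum_j w_jC_j$ [16]. The robust problem under uncorrelated ellipsoidal uncertainty is

$$z^*=\min_\sigma\max_{p\in U}\sum_{j\in\mathcal J}w_jC_j(\sigma,p),\qquad U=\{\bar p+D\delta:\|\delta\|\le\Omega\},\tag{1}$$

where $D=\operatorname{diag}(\hat p)$, the vectors $\bar p,\hat p$ are positive, and the norm is Euclidean.

Alès, Nguyen and Poss [1] show that the problem is $\mathcal{NP}$-hard for general ellipsoids. They solve it in two ways: by branch-and-bound on a second order cone version of the precedence formulation, and by a branch-and-cut algorithm that generates scenarios $p\in U$, following [3]. Their test instances draw $\bar p_j$, $\hat p_j$ and $w_j$ uniformly from $[1,2n]$, $[1,n]$ and $[1,n]$, with a radius $\Omega$ that does not depend on $n$. We ask how much can be gained on such instances from stronger formulations, branching rules or choices of scenarios. We take the data to be independent and continuous, and the ellipsoid to be uncorrelated; [1] does not specify these points.

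Several worst-case lower bounds are known for methods of this kind. Outer approximation of a ball can need exponentially many cuts [12], and robust optimization can need exponentially many calls to a nominal oracle [4]. Trees with general disjunctions are large on specially constructed polytopes [6,8,10], including a randomly perturbed cross-polytope with exponentially many constraints [8]. For random knapsack and travelling salesman instances, there are lower bounds against more restricted branching schemes [5,9]. On the positive side, variable branching solves random packing problems with a fixed number of constraints in polynomial time, with good probability [7]. None of these results applies to random instances of (1).

Our first contribution determines the effort that both methods need. For fixed $\Omega$, the following hold with high probability under the distribution above.

- The relative root gap is $\Theta(\Omega^2/n^3)$ (Theorem 4.2).
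- Any $N$ scenarios close at most a fraction $O(\ln N/(\Omega\sqrt n))$ of the gap. The same holds for any tree with $N$ leaves whose relaxations are convex, use the robust objective, and together contain all schedules (Theorem 4.3). The disjunctions and the valid inequalities for schedules are arbitrary.
- Best-bound search on the precedence formulation ends after $e^{O(\Omega\sqrt n)}$ nodes, whichever fractional variables it branches on (Theorem 4.3).

Improvements within this class of methods therefore affect only the constant in the exponent. Our second contribution is an exact algorithm outside the class that, with high probability, uses polynomially many arithmetic operations (Theorem 5.4).

The results are asymptotic, and the constants are not optimized. The lower bounds concern closing the root gap, rather than reaching a fixed relative tolerance. We do not treat the budgeted uncertainty set of [1].

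Section 2 relates the root gap to the numbers of scenarios and nodes. Section 3 studies the relaxation on random instances, Section 4 derives the tight bounds, and Section 5 gives the algorithm.

## 2 Integer programming formulations

The statements of this section hold for every instance of (1).

**Precedence formulation** Let $W_j(\sigma)$ be the total weight of job $j$ and the jobs after it, so that $\sum_jw_jC_j(\sigma,p)=p^TW(\sigma)$. Let $\mathcal P$ be the convex hull of the vectors $W(\sigma)$. Up to time reversal, this is the scheduling polytope of [15].

The formulation uses $x_{ij}=1$ to say that $i$ precedes $j$. Its relaxation has $x\ge0$, $x_{ii}=1$, $x_{ij}+x_{ji}=1$ for $i\ne j$, and the transitivity inequalities. Writing $W_i(x)=\sum_jw_jx_{ij}$, we have for every $p\in\mathbb R^n$

$$p^TW(x)=\varphi(p)+\sum_{i\ne j}(p_iw_j-p_jw_i)^+x_{ij},\tag{2}$$

where $\varphi(p)=\sum_ip_iw_i+\sum_{i<j}\min(p_iw_j,p_jw_i)$. The schedules attaining $\varphi(p)$ are the *Smith orders* of $p$, those with non-decreasing ratios $p_j/w_j$. Thus $\varphi(p)=\min_{W\in\mathcal P}p^TW$, and (2) shows that the relaxation projects exactly onto $\mathcal P$.

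A *block* of $p$ is a maximal set $B$ of jobs with equal ratio. Let $t_B$ be the total weight of the jobs with larger ratio, and let $\mathcal P_B$ be the polytope of the jobs in $B$ alone. The blocks can be ordered internally independently of one another. Hence $W$ minimizes $p^TW$ over $\mathcal P$ if and only if

$$(W_j-t_B)_{j\in B}\in\mathcal P_B\quad\text{for every block }B.\tag{3}$$

In that case $t_B\le W_j\le t_B+w(B)$ for all $j\in B$.

The robust objective is $f(W)=\bar p^TW+\Omega\|DW\|$. For $W\in\mathcal P$, put

$$\lambda(W)=\Omega/\|DW\|,\qquad\delta(W)=\lambda(W)DW,\qquad p(W)=\bar p+D\delta(W).$$

Then $p(W)\in U$, $p(W)=\nabla f(W)$ and $f(W)=p(W)^TW$. Since $w^TW$ is constant on $\mathcal P$, no two points of $\mathcal P$ are proportional, and $f$ is strictly convex on $\mathcal P$.

Let $W^\circ$ be its minimizer, with associated values $\lambda^\circ,\delta^\circ,p^\circ$. The root bound is $z^\circ=f(W^\circ)$, and the root gap is $g=z^*-z^\circ$. By optimality, $z^\circ=\varphi(p^\circ)$ and $W^\circ$ satisfies (3) for the blocks of $p^\circ$. For $W\in\mathcal P$,

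$$\frac{\|\delta(W)-\delta^\circ\|^2}{2\lambda(W)}=f(W)-(p^\circ)^TW\le\frac{\lambda^\circ}{2}\|D(W-W^\circ)\|^2.\tag{4}$$

The equality uses $\|\delta(W)\|=\|\delta^\circ\|$. The inequality uses $2\|DW\|\,\|DW^\circ\|\le\|DW\|^2+\|DW^\circ\|^2$.

**Scenario cuts and convex covers** Suppose that the branch-and-cut algorithm has generated a finite set $S\subset U$. However its master problem is solved, the resulting lower bound is at most

$$z(S)=\min_\sigma\max_{p\in S}p^TW(\sigma).$$

A *convex cover* of size $N$ is a family of convex sets $Q_1,\dots,Q_N\subset\mathbb R^n$ whose union contains every $W(\sigma)$. Its *bound* is $\min_k\inf_{Q_k}f$.

Convex covers model branch-and-bound as follows. Take any formulation in which $W$ is an affine function of the variables, such as the precedence or linearized assignment formulation of [1]. Suppose that each node minimizes $f(W)$, or an underestimate of it, over a convex set, and that every schedule remains feasible in some leaf. Then the leaves project onto a convex cover, whose bound is at least that of the tree. The model allows arbitrary disjunctions and all inequalities that hold for the schedules of a node. It excludes dominance rules that discard schedules, and cuts that use integrality to raise the objective above $f$.

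**Lemma 2.1** *Let $\Delta$ be the maximum of $w(B)(\sum_{j\in B}\hat p_j^2)^{1/2}$ over the blocks $B$ of $p^\circ$.*

*(i) For every convex cover of size $N$, there is a set $S\subset U$ with $|S|\le N$ such that $z(S)$ is at least the bound of the cover.*

*(ii) Every finite non-empty $S\subset U$ satisfies $z(S)\le z^\circ+\frac14\lambda^\circ\Delta^2\ln|S|$.*

Part (i) is a convex counterpart of the leaf-counting argument of [6]. Part (ii) quantifies the effect behind the ball example of [12].

**Proof.** (i) Replace each $Q_k$ by the convex hull of the vectors $W(\sigma)$ that it contains, and drop the empty sets. If $W^k$ minimizes $f$ over $Q_k$, then $p(W^k)^TW\ge f(W^k)$ on $Q_k$. Let $S$ consist of the scenarios $p(W^k)$.

(ii) By (3), there is a random Smith order of $p^\circ$, with independent orders in different blocks, whose vector $W$ has mean $W^\circ$. Put $X=D(W-W^\circ)$. Write a scenario of $U$ as $p=p^\circ+Du$. Since $\|\delta^\circ+u\|\le\|\delta^\circ\|$, we have $2u^T\delta^\circ\le-\|u\|^2$. Therefore

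$$p^TW=z^\circ+u^TX+\frac{u^T\delta^\circ}{\lambda^\circ}\le z^\circ+u^TX-\frac{\|u\|^2}{2\lambda^\circ}.$$

The block contributions $u_B^TX_B$ are independent and centered, and each ranges over an interval of length at most $\Delta\|u_B\|$. Hoeffding's lemma [13] gives $\mathbb E\,e^{\xi u^TX}\le e^{\xi^2\Delta^2\|u\|^2/8}$. With $\xi=4/(\lambda^\circ\Delta^2)$, we obtain $\mathbb E\,e^{\xi(p^TW-z^\circ)}\le1$. Summing over $S$ shows that some schedule satisfies $\max_{p\in S}e^{\xi(p^TW-z^\circ)}\le|S|$. □

**Variable branching** For a scale $h>0$, define

$$c_{ij}(p)=|p_iw_j-p_jw_i|,\qquad\omega_{ij}(p)=e^{-c_{ij}(p)/h},\qquad Z(p)=\sum_{i<j}\omega_{ij}(p).$$

The next lemma adapts the reduced-cost argument of [7].

**Lemma 2.2** *Consider branch-and-bound on the precedence formulation with objective $f$. If it always selects an open node of smallest bound and branches on any fractional variable, it creates at most $1+n^2e^{g/h+Z(p^\circ)}$ nodes.*

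**Proof.** Fix a Smith order of $p^\circ$. For a node, let $I$ be the set of pairs that branching has fixed opposite to this order. Best-bound search branches only at nodes of value at most $z^*$. Since $f(W)\ge(p^\circ)^TW$, equation (2) gives $\sum_{\{i,j\}\in I}c_{ij}(p^\circ)\le g$ at those nodes. The number of such sets $I$ is at most

$$e^{g/h}\prod_{i<j}(1+\omega_{ij}(p^\circ))\le e^{g/h+Z(p^\circ)}.$$

Two incomparable nodes disagree on the pair chosen at their last common ancestor. The branched nodes with a given $I$ therefore lie on one path, and there are at most $\binom n2$ of them. □

## 3 Random instances

**Scaling and basic estimates** Divide all data by $n$, which divides all costs by $n^2$. Now $\bar p_j$ is uniform on $[1/n,2]$, while $\hat p_j$ and $w_j$ are uniform on $[1/n,1]$. Set

$$h=\Omega n^{-3/2},\qquad m=hn^2=\Omega\sqrt n,\qquad\eta=1/300.$$

We fix $\Omega>0$ and assume that $n$ is large in terms of $\Omega$. All constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, are absolute. The abbreviation w.h.p. means with probability tending to 1 as $n\to\infty$.

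A job is *regular* if $w_j,\hat p_j\ge\eta$. By the inequalities of Chebyshev and Markov, the following hold w.h.p.

**(E1)** At least $n/5$ jobs have $w_j,\hat p_j\ge1/2$, at most $n/100$ jobs are not regular, and $\sum_jw_j^{-1/2}\le3n$.

**(E2)** At least $n/10$ jobs have $w_j\ge1/2$ and $0.6\le\bar p_j/w_j\le1.4$.

**(E3)** The number of jobs with $\max(\bar p_j,w_j)\le y$ is zero for $y=n^{-0.6}$, at most $\ln n$ for $y=100hn$, and at most $n^{0.21}$ for $y=n^{-0.4}$.

For (E2), the probability for one job tends to $0.15$. For (E3), the expected number is at most $ny^2$.

Event (E1) does not involve $\bar p$. It implies $\sum_j\hat p_jW_j\ge(n/5)^2/8$ for all schedules, and hence on $\mathcal P$. So $n^{3/2}/200\le\|DW\|\le n^{3/2}$, which gives

$$h\le\lambda(W)\le200h,\qquad0\le p_j(W)-\bar p_j\le200hn\qquad(W\in\mathcal P).\tag{5}$$

**Jobs as points in the plane** Let $v_j=(w_j,p_j^\circ)$, with polar angle $\theta_j\in(0,\pi/2)$. The Smith orders of $p^\circ$ sort these angles, and

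$$c_{ij}(p^\circ)=\|v_i\|\operatorname{dist}(v_j,\mathbb Rv_i).\tag{6}$$

The points $v_j$ are dependent. We compare them with the points $v_j(\mu)=(w_j,\bar p_j+\mu\hat p_j^2)$, which are independent for each fixed $\mu\in[0,0.1]$. Note that $v_j=v_j(\lambda^\circ W_j^\circ)$ and that all these points have norm below 4. A *strip of radius $d$* is the set of points within distance $d$ of a line through the origin with angle in $[0,\pi/2]$. Part (i) below is similar to the slab estimate of [7].

**Lemma 3.1** *W.h.p., the following hold both for $(k,L)=(100,n^{0.05})$ and for $(k,L)=(5\ln n,100)$.*

*(i) For all $\mu\in[0,0.1]$, every strip of radius $d$ contains at most $k+Lnd$ points $v_j(\mu)$.*

*(ii) For every interval of length $\psi$, at most $2k+8Ln\psi$ jobs have $\theta_j$ in that interval. In particular, the blocks of $p^\circ$ have at most 200 jobs.*

*(iii) Every strip of radius $d$ contains $O(k+Lnd)$ points $v_j$ with $\|v_j\|\ge Lnh$.*

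**Proof.** (i) Given $\hat p_j$, the point $v_j(\mu)$ is uniform on a rectangle of area at least 1 and diameter at most 3. It lies in a fixed strip of radius $d$ with probability at most $6d$. A fixed strip of radius $2\ell/(Ln)$ thus contains $\ell$ points or more with probability at most

$$\binom n\ell\Big(\frac{12\ell}{Ln}\Big)^\ell\le(33/L)^\ell.$$

The sum over the integers $\ell\ge k$ is $O(n^{-5})$. Take a union bound over the $O(n^4)$ choices of angle and $\mu$ in $n^{-2}\mathbb Z$. Rounding to this grid changes distances by at most $5n^{-2}\le\ell/(Ln)$. So w.h.p., for all $\mu$ and all $\ell\ge k$, every strip of radius $\ell/(Ln)$ contains fewer than $\ell$ points. Take $\ell=\lceil k+Lnd\rceil$.

(ii) Suppose that $a$ jobs have their angle in the interval. They form consecutive blocks. By (3), their values $W_j^\circ$ lie in $[t,t+a]$, where $t$ is the weight of the later blocks. Hence these jobs satisfy

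$$\|v_j(\lambda^\circ t)-v_j\|\le200ha.\tag{7}$$

Part (i) yields $a\le k+Ln(4\psi+200ha)$. The claim follows because $200Lnh\le1/2$.

(iii) The angles of these points lie in an interval of length $4d/(Lnh)$. By (ii), this interval contains the angles of $a\le2k+32d/h$ jobs. Using (7), apply (i) with radius $d+200ha=O(d+hk)$. □

**Nearly tied pairs** The next lemma bounds the number of pairs that are tied, or almost tied, in the relaxation.

**Lemma 3.2** *W.h.p., $Z(p^\circ)=O(m)$.*

**Proof.** Let $M(p)$ be the maximum weight of a matching on $\mathcal J$ with edge weights $\omega_{ij}(p)$.

*Step 1: reduction to matchings.* Call a pair *close* if $c_{ij}(p^\circ)\le2h\ln n$. The other pairs contribute at most 1 to $Z(p^\circ)$. Call a job *short* if $\|v_j\|\le n^{-0.4}$. By (E3), there are at most $n^{0.21}$ short jobs, and all of them have $\|v_j\|\ge n^{-0.6}$.

Apply (6) and Lemma 3.1(iii) with $L=n^{0.05}$, noting that $Lnh\le n^{-0.4}$. A short job is close to $O(\Omega n^{0.15}\ln n)$ non-short jobs, so $O(n^{0.42})$ close pairs contain a short job. A non-short job is close to $O(1)$ non-short jobs, so the remaining close pairs split into $O(1)$ matchings. Thus, w.h.p.,

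$$Z(p^\circ)\le K_0(M(p^\circ)+m)\tag{8}$$

for a constant $K_0$.

*Step 2: change of variables.* Fix $w$ and $\hat p$ satisfying (E1). Let $\mathcal B=[1/n,2]^n$ and $\mathcal B'=[1/n,2+200hn]^n$. Then $\operatorname{vol}\mathcal B'\le e^{200m}\operatorname{vol}\mathcal B$. Let $\mathcal G$ be the set of $\bar p\in\mathcal B$ for which (8) holds and all blocks of $p^\circ$ have at most 200 jobs.

For $\bar p\in\mathcal G$, let $\sigma$ be the Smith order of $p^\circ$ that breaks ties by job number. Put $q=p(W(\sigma))\in\mathcal B'$. For fixed $\sigma$, the map $\bar p\mapsto q$ is a translation.

By (3), $\|W(\sigma)-W^\circ\|_\infty\le200$. The norms $\|DW(\sigma)\|$ and $\|DW^\circ\|$ thus differ by $O(\sqrt n)$, so $|\lambda(W(\sigma))-\lambda^\circ|=O(h/n)$. It follows that $\|q-p^\circ\|_\infty\le K_1h$ for a constant $K_1$. The weights $\omega_{ij}(q)$ and $\omega_{ij}(p^\circ)$ then differ by a factor of at most $e^{2K_1}$. By (8), both $Z(q)$ and $Z(p^\circ)$ are at most $K_2(M(q)+m)$ for a constant $K_2$.

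Next we count the orders $\sigma$ that can arise together with a given $q$. They agree on every pair with $c_{ij}(q)>2K_1h$, and there are at most $e^{2K_1}Z(q)$ other pairs. So there are $e^{O(M(q)+m)}$ such orders. Splitting $\mathcal G$ according to $\sigma$ and translating each part gives, for a constant $K_3$,

$$\int_{\mathcal G}e^{Z(p^\circ)}\,d\bar p\le\int_{\mathcal B'}e^{K_3(M(q)+m)}\,dq.\tag{9}$$

*Step 3: independent coordinates.* Let $q$ be uniform on $\mathcal B'$. Integrating over $q_i$ or $q_j$ gives $\mathbb E\,\omega_{ij}(q)\le2h/\max(w_i,w_j)\le2h/\sqrt{w_iw_j}$. By (E1), these expectations sum to at most $9m$. Since $e^{K_3y}\le1+e^{K_3}y$ on $[0,1]$,

$$e^{K_3M(q)}\le\sum_{F\text{ matching}}\ \prod_{\{i,j\}\in F}e^{K_3}\omega_{ij}(q).$$

The factors within a matching are independent, so

$$\mathbb E\,e^{K_3M(q)}\le\prod_{i<j}\big(1+e^{K_3}\mathbb E\,\omega_{ij}(q)\big)\le\exp(9e^{K_3}m).$$

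With (9), this gives $\mathbb E[\mathbf 1_{\mathcal G}\,e^{Z(p^\circ)}\mid w,\hat p]\le e^{K_4m}$ for a constant $K_4$. By Markov's inequality, the probability that $\bar p\in\mathcal G$ and $Z(p^\circ)>(K_4+1)m$ is at most $e^{-m}$. Finally, (E1) and $\bar p\in\mathcal G$ hold w.h.p. □

## 4 Complexity of branch-and-bound and branch-and-cut

In any schedule, two regular jobs satisfy $|W_i-W_j|\ge\eta$. The relaxation violates this for many disjoint pairs, and each pair contributes its own share of the gap.

**Lemma 4.1** *There is a constant $c_0>0$ such that, w.h.p., at least $c_0m$ disjoint pairs of regular jobs satisfy $|W_i^\circ-W_j^\circ|\le\eta/400$.*

**Proof.** Fix $w$ and $\hat p$ satisfying (E1), and fix $\lambda\in[h,200h]$. Let $W^\lambda$ be the unique minimizer of $\bar p^TW+\frac\lambda2\|DW\|^2$ over $\mathcal P$. It is characterized by condition (3) for the blocks of $p^\lambda=\bar p+\lambda D^2W^\lambda$. In particular, $W^\lambda=W^\circ$ when $\lambda=\lambda^\circ$.

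Sort the ratios $r_j=p_j^\lambda/w_j$ as $r_{(1)}\le\dots\le r_{(n)}$, breaking ties by job number. Call an integer $s\in[1,n/3-1]$ *free* if the jobs of ranks $3s+1$ and $3s+2$ are regular and

$$\tfrac12\le r_{(3s)}<r_{(3s+1)}\le r_{(3s+2)}<r_{(3s+3)}\le\tfrac32,\qquad r_{(3s+3)}-r_{(3s)}\le\frac{100}n.$$

These two jobs form a *free pair*. A free pair $\{i,j\}$ *overlaps* if $|W_i^\lambda-W_j^\lambda|\le\eta/800$.

*Step 1: resampling the free pairs.* Let $s$ be free, with pair $\{i,j\}$. Let $I_s=(r_{(3s)},r_{(3s+3)})$, and let $t$ be the total weight of the jobs of rank above $3s+2$. For $x\in[0,1]$, put

$$Y_i(x)=t+w_i+xw_j,\qquad Y_j(x)=t+w_j+(1-x)w_i.$$

Let $R_s$ be the set of points

$$\big(\rho_iw_i-\lambda\hat p_i^2Y_i(x),\ \ \rho_jw_j-\lambda\hat p_j^2Y_j(x)\big)$$

with $\rho_i,\rho_j\in I_s$, where $x=1$ if $\rho_i<\rho_j$, $x=0$ if $\rho_i>\rho_j$, and $x\in[0,1]$ is arbitrary if $\rho_i=\rho_j$. Both coordinates lie in $[\eta/2-200hn,\,3/2]\subset[1/n,2]$.

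Define the *class* of $\bar p$ by replacing $(\bar p_i,\bar p_j)$ with an arbitrary point of $R_s$, simultaneously for all free $s$. For a member of the class, consider the vector that equals $Y(x)$ on each free pair and the old $W^\lambda$ elsewhere. It gives each free pair the ratios $\rho_i,\rho_j\in I_s$. It leaves all other ratios, blocks and offsets $t_B$ unchanged. So it satisfies (3) and is the new minimizer.

The jobs outside the free pairs keep their ranks and ratios. Hence the free integers, their pairs and the sets $R_s$ are the same throughout the class. The classes therefore partition $[1/n,2]^n$.

*Step 2: overlaps within a class.* Let $\gamma\le100/n$ be the length of $I_s$. The part of $R_s$ with $\rho_i\ne\rho_j$ has area $w_iw_j\gamma^2\le\gamma^2$. The part with $\rho_i=\rho_j$ is a parallelogram of area

$$\lambda\gamma(\hat p_i^2w_j^2+\hat p_j^2w_i^2)\ge2\eta^4h\gamma.$$

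Since $Y_i(x)-Y_j(x)=x(w_i+w_j)-w_j$, the pair overlaps on at least a fraction $\eta/800$ of the parallelogram. It thus overlaps on a fraction of $R_s$ that is at least

$$\frac\eta{800}\cdot\frac{2\eta^4h}{2\eta^4h+100/n}\ge c_1hn$$

for a constant $c_1>0$. Under the uniform distribution on a class, these events are independent for different $s$.

Put $c_0=c_1/200$. Call $\lambda$ *bad* if there are at least $n/100$ free pairs but fewer than $c_0m$ of them overlap. By Chernoff's bound, $\lambda$ is bad on at most a fraction $e^{-c_0m/4}$ of each class.

To integrate this bound, consider the vectors $\bar p$ for which the union of the free pairs is a given set $F\ne\emptyset$. Fix their coordinates outside $F$. The resulting section is a disjoint union of classes. There are countably many, since each has positive volume in $\mathbb R^F$. Fubini's theorem and summation over $F$ show that $\lambda$ is bad with probability at most $e^{-c_0m/4}$.

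*Step 3: passing to $\lambda^\circ$.* There are polynomially many $\lambda\in[h,200h]$ with $1/\lambda\in n^{-4}\mathbb Z$, so w.h.p. none of them is bad. Choose one with $|1/\lambda-1/\lambda^\circ|\le n^{-4}$.

The vector $DW^\lambda$ is the Euclidean projection of $-D^{-1}\bar p/\lambda$ onto $D\mathcal P$. Projection is non-expansive, $\|D^{-1}\|\le n$, and $\|D^{-1}\bar p\|\le2n^{3/2}$. Hence

$$\|W^\lambda-W^\circ\|_\infty\le2n^{-3/2},\qquad\|p^\lambda-p^\circ\|_\infty\le h.$$

A pair with $r_i=r_j$ therefore has $c_{ij}(p^\circ)\le2h$. By Lemma 3.2, there are $O(m)$ such pairs.

By (E2), at least $n/10$ ratios lie in $[1/2,3/2]$. So at least $n/30-2$ integers $s$ have both $r_{(3s)}$ and $r_{(3s+3)}$ in this range. Among them, at most $n/100$ violate the length condition, at most $n/100$ violate regularity, and $O(m)$ violate a strict inequality. At least $n/100$ are therefore free.

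Since $\lambda$ is not bad, at least $c_0m$ pairs overlap. Each of them satisfies $|W_i^\circ-W_j^\circ|\le\eta/800+4n^{-3/2}\le\eta/400$. □

**Theorem 4.2** *For fixed $\Omega>0$ and the random instances of Section 3, w.h.p. $g=\Theta(hm)=\Theta(\Omega^2/n)$ and $g/z^\circ=\Theta(\Omega^2/n^3)$.*

**Proof.** Let $\sigma$ be a Smith order of $p^\circ$. The vectors $W(\sigma)$ and $W^\circ$ differ only on blocks with at least two jobs, and by at most 200 in each coordinate. These blocks contain at most $2Z(p^\circ)=O(m)$ jobs. By (4) and (5), $g=O(hm)$.

Now let $W=W(\sigma)$ for an arbitrary schedule $\sigma$. Put $\nu=\lambda^\circ/\lambda(W)\le200$. From (4) and $(p^\circ)^TW\ge z^\circ$, we get

$$f(W)-z^\circ\ge\frac h2\|D(W-\nu W^\circ)\|^2.$$

Each pair of Lemma 4.1 has $|W_i-W_j|\ge\eta$ and $\nu|W_i^\circ-W_j^\circ|\le\eta/2$. So one of its two coordinates in $W-\nu W^\circ$ has absolute value at least $\eta/4$. The pairs are disjoint and regular, whence $g\ge c_0\eta^4hm/32$.

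Finally, $z^\circ\le3n^2$. The jobs of (E2) have $w_j\ge1/2$ and $\bar p_j\ge0.3$, so $z^\circ\ge\varphi(\bar p)\ge0.075\,(n/10)^2$. □

**Theorem 4.3** *There are absolute constants $c,C>0$ such that, for fixed $\Omega>0$ and the random instances of Section 3, the following hold w.h.p.*

*(i) The value $z(S)$ of any $N$ scenarios of $U$, and the bound of any convex cover of size $N$, are at most*
$$z^\circ+\frac{C\ln N}{\Omega\sqrt n}\,g.$$
*In particular, reaching $z^\circ+g/2$ requires $N\ge e^{c\Omega\sqrt n}$.*

*(ii) Best-bound search with variable branching, as in Lemma 2.2, solves (1) with at most $e^{C\Omega\sqrt n}$ nodes. Moreover, some set $S\subset U$ of at most this size satisfies $z(S)=z^*$.*

**Proof.** Lemma 3.1(ii) gives $\Delta\le200^{3/2}$. By (5) and Theorem 4.2, $\lambda^\circ\Delta^2=O(h)=O(g/m)$. Part (i) now follows from Lemma 2.1.

By Lemma 3.2 and Theorem 4.2, $g/h+Z(p^\circ)=O(m)$, so Lemma 2.2 bounds the tree in (ii). Its leaves form a convex cover with bound $z^*$, and Lemma 2.1(i) provides $S$. □

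## 5 A polynomial algorithm

We now show that the instances themselves are easy. The algorithm is the subset recursion of [11], restricted to polynomially many subsets.

**Few relevant subsets** Call a job *large* if $\max(\bar p_j,w_j)\ge1/4$.

**Lemma 5.1** *W.h.p., every interval $(\alpha,\beta)\subset[0,\pi/2]$ that contains no angle $\theta_j$ of a large job contains the angles of $O(\ln n)$ jobs.*

**Proof.** Fix $\mu\in[0,0.1]\cap n^{-2}\mathbb Z$. Condition on $\hat p$ and on the angles of all points $v_j(\mu)$, which are almost surely distinct. The norms of these points are then independent. Each has density proportional to $r$ on an interval whose right end is at least 1, so it is at most $1/2$ with probability at most $1/4$.

A job that is not large has $\|v_j(\mu)\|\le1/2$. Put $\ell=\lceil3\ln n\rceil$, so that $n^34^{-\ell}\to0$. W.h.p., for every such $\mu$, any $\ell$ consecutive points $v_j(\mu)$ in angular order include a large job.

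Suppose that $a$ jobs have $\theta_j\in(\alpha,\beta)$ and that none of them is large. Let $t$ be the weight of the jobs with $\theta_j\ge\beta$. Choose a grid value $\mu$ within $n^{-2}$ of $\lambda^\circ t$, and put $d=200ha+n^{-2}$. The difference $v_j(\mu)-v_j$ is vertical, with height $\hat p_j^2(\mu-\lambda^\circ W_j^\circ)$. By (3), this height is

- at least $-d$ if $\theta_j\ge\beta$,
- at most $d$ if $\theta_j\le\alpha$,
- in $[-d,d]$ otherwise.

So $v_j(\mu)$ has its angle in $(\alpha,\beta)$ exactly when $v_j$ does, unless $v_j(\mu)$ is within distance $d$ of one of the two boundary lines. By Lemma 3.1(i), the number $b$ of exceptions is at most $200+2n^{1.05}d\le201+an^{-0.4}$.

At least $a-b$ points $v_j(\mu)$ thus have their angle in $(\alpha,\beta)$, and at most $b$ of the points there belong to large jobs. Hence $a-b\le(b+1)\ell$, which gives $a=O(\ln n)$. □

For $T\subseteq\mathcal J$, let

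$$\kappa(T,p)=\sum_{i\notin T,\ j\in T}(p_iw_j-p_jw_i)^+.$$

By (2), if $p\in U$ and the jobs of $T$ come last in $\sigma$, then

$$f(W(\sigma))\ge\varphi(p)+\kappa(T,p).\tag{10}$$

**Lemma 5.2** *W.h.p., only $n^{O(1)}$ sets $T$ satisfy $\kappa(T,p^\circ)\le2(\ln n)/n$.*

**Proof.** Consider such a set $T$. Let $\beta$ be the smallest angle of a large job in $T$, or $\pi/2$ if there is none. Let $\alpha$ be the largest angle of a large job outside $T$, or 0 if there is none. There are at most $(n+1)^2$ possibilities for $\alpha$ and $\beta$.

Take the strips of radius $8(\ln n)/n$ around the lines with these two angles. They contain $O(\ln n)$ points $v_j$, by (E3) and Lemma 3.1(iii) with $L=100$. By (6), a job outside both strips belongs to $T$ if its angle exceeds $\beta$, and does not belong to $T$ if its angle is below $\alpha$. The remaining jobs have angles in $(\alpha,\beta)$. This interval contains no angle of a large job, so Lemma 5.1 applies. Hence $\alpha$ and $\beta$ determine the membership of all but $O(\ln n)$ jobs. □

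**Isolation of the optimum** Rounding is made exact by a winner-gap argument in the manner of [2].

**Lemma 5.3** *With probability at least $1-8/n$, only one schedule has cost at most $z^*+n^{-5}$.*

**Proof.** Put $\varepsilon=n^{-5}$ and $u=4n\varepsilon$. Suppose that two schedules $\sigma\ne\sigma'$ have cost at most $z^*+\varepsilon$. Let $j$ be the job that $\sigma$ places at the first position where they differ. Then $W_j(\sigma)\ge W_j(\sigma')+1/n$.

Let $\Phi_j(y)$ be the optimal value when $\bar p_j$ is replaced by $y\in\mathbb R$. Using $\sigma'$ at $\bar p_j+u$ and $\sigma$ at $\bar p_j-u$, we find that at $y=\bar p_j$

$$2\Phi_j(y)-\Phi_j(y+u)-\Phi_j(y-u)\ge u/n-2\varepsilon=2\varepsilon.$$

For each fixed $j$, the function $\Phi_j$ does not depend on $\bar p_j$. It is concave and piecewise linear, with slopes in $[0,n]$. The left-hand side is thus non-negative, and its integral over $y$ is at most $nu^2$. The inequality therefore holds at $\bar p_j$ with probability at most $nu^2/(2\varepsilon)=8n^3\varepsilon$. Sum over $j$. □

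**Dynamic program** We count arithmetic operations on real numbers, including square roots and rounding.

**Theorem 5.4** *There is a deterministic algorithm for (1) that returns an optimal schedule or reports failure. For fixed $\Omega>0$ and the random instances of Section 3, w.h.p. it returns an optimal schedule within $n^{O(1)}$ arithmetic operations.*

**Proof.** The algorithm has four steps.

1. Run $2n^9$ Frank–Wolfe iterations for $f$ over $\mathcal P$, with Smith's rule as the linear oracle. Call the result $W'$, and put $p'=p(W')\in U$.
2. Starting from $\emptyset$ and adding one job at a time, generate the sets reachable through sets $T$ with $\kappa(T,p')\le(\ln n)/n$. A path from $\emptyset$ to $\mathcal J$ describes a schedule from its last job to its first. The arc from $T$ to $T\cup\{j\}$ determines $W_j=w(T)+w_j$.
3. Define $\tilde f\le f$ by rounding each term $\hat p_j^2W_j^2$ under the square root down to a multiple of $n^{-6}$. Find the two best paths for $\tilde f$ by dynamic programming. A state consists of a set $T$ and the sum of the rounded terms, and it stores the two paths of least nominal cost.
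4. Let $\sigma$ be the best path. Return it if $f(W(\sigma))$ is at most $\varphi(p')+(\ln n)/n$ and at most the $\tilde f$-value of the second path, if there is one. In all other cases, report failure.

A returned schedule is optimal. By (10), the first test in step 4 shows that no omitted schedule is better. The second test does the same for the other paths.

It remains to show that w.h.p. the algorithm is fast and succeeds. After $k$ iterations, the Frank–Wolfe error is at most $2\Lambda\operatorname{diam}(\mathcal P)^2/(k+2)$, where $\Lambda$ is a Lipschitz constant of the gradient [14]. By (5), $\nabla^2f(W)\preceq\lambda(W)D^2\preceq I$ on $\mathcal P$. Also $\operatorname{diam}(\mathcal P)^2\le n^3$. Hence $f(W')\le z^\circ+n^{-6}$, and (4) gives $\|p'-p^\circ\|\le n^{-3}$.

Replacing $p^\circ$ by $p'$ therefore changes $\varphi$ and each $\kappa(T,\cdot)$ by at most $1/n$. By Lemma 5.2, step 2 generates polynomially many sets. Each set has at most $n^9+1$ states, so the running time is polynomial.

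Theorem 4.2 gives $z^*-\varphi(p')\le g+1/n\le(\ln n)/n$. By (10), the optimal schedule is one of the paths. Rounding lowers $f$ by at most $\lambda(W)n^{-5}\le n^{-5}$. So, by Lemma 5.3, every other schedule has $\tilde f>z^*$. The optimal schedule is thus the best path, and it passes both tests. □
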